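\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bphi}{\boldsymbol{\phi}}
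\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\Ran}{\mathsf{Ran}}
\newcommand{\Diag}{\mathsf{diag}}
\newcommand{\deim}{\textsc{deim}}

\title{The cost of preserving gradient structure in discrete empirical interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete empirical interpolation method (\deim) approximates a nonlinear force from $m$ of its $n$ entries, with an error bounded by the interpolation residual at the current state. The approximation need not be a gradient, so port-Hamiltonian structure may be lost. This paper studies the cost of keeping both the structure and the bound. For any $r$-dimensional state basis and any smooth Hamiltonian with Lipschitz gradient, we construct a reduced Hamiltonian whose gradient requires only $m+r$ entries of the force. It obeys the maximum-norm \deim\ bound up to any factor larger than $2$ and an arbitrarily small additive tolerance $\delta$. Neither a decomposition into element energies nor an approximation of the Hessian is needed.

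We then prove lower bounds for all deterministic schemes, including nonlinear and adaptive ones, that depend smoothly on the state and the Hamiltonian. For generic bases with $m,r\ge2$, reaching every tolerance with a fixed factor requires $\min\{n,m+r\}$ entries, even for separable quadratic Hamiltonians. Suppose instead that all quadratic Hamiltonians are admitted, that the bases satisfy a delocalization condition, and that $m$, $r\ge2$ and the number of entries are fixed. For large $n$ and small $\delta$, the sampled indices must then move with the state, the factor must be at least $2-o(1)$, and an artificial stiffness of order $n/\delta$ is unavoidable. The construction attains this order when the \deim\ projector is bounded.
\end{abstract}

\begin{keywords}
nonlinear model reduction, port-Hamiltonian, discrete empirical interpolation, structure preservation, lower bounds
\end{keywords}

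\begin{AMS}
37M05, 65P10, 65Y20, 93A15
\end{AMS}

\section{Introduction and Background}

Projection can reduce a dynamical system with thousands of states to one with a few dozen. For a nonlinear system this saves little work unless the nonlinear term can also be evaluated from a few of its entries. Sampling methods do this well, but they treat the nonlinear term as an arbitrary vector field. When that field is the gradient of an energy, its sampled approximation usually is not, and the reduced model may then generate energy of its own. We ask how much more a sampling method must pay if its output is required to be an exact gradient.

\subsection{Reduced port-Hamiltonian systems}
Consider the system
\[
\dot\bx=(\bJ-\bR)\nabla H(\bx)+\bB\bu(t),\qquad \by=\bB^T\nabla H(\bx),
\]
with state $\bx\in\R^n$ and constant matrices $\bJ=-\bJ^T$, $\bR=\bR^T\ge0$ and $\bB$. Write $H(\bx)=\frac12\bx^T\bQ\bx+h(\bx)$, with $\bQ$ symmetric positive definite. Given $\bV,\bW\in\R^{n\times r}$ with $\bW^T\bV=\bI$, Chaturantabut, Beattie, and Gugercin \cite{CBG} study the reduced model
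\begin{equation}\label{rom}
\dot\bz=(\bJ_r-\bR_r)\nabla H_r(\bz)+\bB_r\bu(t),\qquad \by_r=\bB_r^T\nabla H_r(\bz),
\end{equation}
where $H_r(\bz)=H(\bV\bz)$, $\bJ_r=\bW^T\bJ\bW$, $\bR_r=\bW^T\bR\bW$ and $\bB_r=\bW^T\bB$. It satisfies the dissipation inequality $\frac{d}{dt}H_r\le\by_r^T\bu$, and continues to do so when $H_r$ is replaced by any other smooth function. The only expensive term in (\ref{rom}) is the reduced force $\bV^T\nabla h(\bV\bz)$.

Throughout, \emph{smooth} means $C^\infty$. We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces, $\|\cdot\|_1$ for the $\ell^1$ norm, and $L[h]$ for the Lipschitz constant of $\nabla h$ in the maximum norm. The columns of $\bV$ are $\bv_1,\dots,\bv_r$. We scale $\bV$ so that $\max_{i,b}|V_{ib}|=1$ and put
\[
\nu=\|\bV^T\|=\max_b\|\bv_b\|_1\le n .
\]

\subsection{DEIM and its structure-preserving variants}
Let $\bU\in\R^{n\times m}$, $m<n$, be a basis for the force. Let $\wp$ be a set of $m$ indices and $\bE$ the corresponding columns of the identity, chosen so that $\bE^T\bU$ is invertible. Put
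\[
\PP=\bU(\bE^T\bU)^{-1}\bE^T,\qquad \gamma=\|\PP\|\ge1 .
\]
\deim\ \cite{BMNP,CS} replaces $\nabla h$ by $\PP\nabla h$. It reads $m$ entries of $\nabla h$ and satisfies
\begin{equation}\label{deimbound}
\|\bV^T\PP\nabla h(\bV\bz)-\bV^T\nabla h(\bV\bz)\|\le\nu\,\|(\bI-\PP)\nabla h(\bV\bz)\| .
\end{equation}
Only the residual at the current state appears here. This matters because $\bU$ is computed from snapshots and can be trusted only near them.

To obtain a gradient, the authors of \cite{CBG} replace $h(\bV\bz)$ by $h(\PP^T\bV\bz)$. The gradient of this \emph{\deim\ Hamiltonian} also needs only $m$ entries, but (\ref{deimbound}) is lost. For example, the capacitors in the ladder network of \cite{CBG} give, in suitable units, $h(\bx)=\sum_ig(x_i)$ with $g(t)=e^t-1-t-t^2/2$. If $\bU=\bV$ is the vector of ones, then \deim\ is exact, whereas $h(\PP^T\bV z)=g(nz)$ in place of $ng(z)$. The gradient estimate in \cite[\S3.2]{CBG} accordingly asks $\bU$ to capture both gradients and Hessians on an $n$-dimensional convex set, and the authors suggest that some stronger hypothesis of this kind is needed.

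The most successful alternatives assume that $h$ is a sum of element energies and retain a weighted subset of them. They include energy-conserving sampling and weighting \cite{FCA}, empirical cubature \cite{HCF}, and the method of Wang \cite{Wang}. The work closest to ours is the gradient-preserving \deim\ of Pagliantini and Vismara \cite{PV}, which comes with \emph{a priori} error bounds; see \cite{BP} for a recent application. Its error is controlled by the interpolation residual of a reduced Jacobian with $r$ columns, in place of the residual of the force. For separable $h$, such methods produce the force $\bV^T\Diag(\bw)\nabla h(\bV\bz)$, and exactness on $\Ran(\bU)$ imposes the $mr$ conditions
\begin{equation}\label{cubature}
\bU^T\Diag(\bw)\bV=\bU^T\bV
\end{equation}
on the weights. Indices or weights that depend on the state are used in \cite{PBWB,HAR}, but a force assembled in that way need not be a gradient. The nodal method of \cite{NECSW} samples entries of the force and promotes symmetry through a penalty. We know of no earlier exactly gradient-preserving method with a bound like (\ref{deimbound}) for general $h$, and of no lower bound for the class of methods defined next.

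\subsection{Gradient-preserving schemes}
Fix $\bU$, $\bV$ and $\wp$, and let $D=[0,1]^r$. Let $\mathcal H$ be a linear space of smooth functions on $\R^n$ with Lipschitz gradients.

\begin{definition}\label{def}
A \emph{scheme} on $\mathcal H$ assigns to each $h\in\mathcal H$ a function $\widehat h$ on $D$, so that $\widehat h(\bz)$ is jointly smooth in $(h,\bz)$ when $h$ ranges over any finite-dimensional subspace. The assignment need not be linear.

{\rm(i)} The scheme \emph{uses $k$ entries} if, for each $\bz\in D$, a deterministic procedure computes $\nabla\widehat h(\bz)$ while seeing $h$ only through at most $k$ of the functions $\partial_1h,\dots,\partial_nh$. The procedure may choose these adaptively, and may evaluate them anywhere and any number of times.

{\rm(ii)} It is \emph{$(\Lambda,\delta)$-accurate}, where $\Lambda\ge1$ and $\delta\ge0$, if for all $h\in\mathcal H$ and $\bz\in D$,
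\begin{equation}\label{acc}
\|\nabla\widehat h(\bz)-\bV^T\nabla h(\bV\bz)\|\le\nu\Big(\Lambda\,\|(\bI-\PP)\nabla h(\bV\bz)\|+\delta\,L[h]\Big).
\end{equation}

{\rm(iii)} It has \emph{stiffness at most $\kappa$} if, for each linear function $h(\bx)=\bc^T\bx$ in $\mathcal H$, the Lipschitz constant of $\nabla\widehat h$ is at most $\kappa\nu\|(\bI-\PP)\bc\|$.
\end{definition}

The bound (\ref{deimbound}) has the form (\ref{acc}) with $\Lambda=1$ and $\delta=0$. In (iii) the exact force is constant, so $\kappa$ measures the stiffness that the scheme itself creates, per unit of \deim\ residual.

In \S\ref{sec:upper} we construct, for all bases, all $\Lambda>2$ and all $\delta>0$, a $(\Lambda,\delta)$-accurate scheme that uses $m+r$ entries, and we derive error bounds for states and outputs. In \S\ref{sec:count} we show that for generic bases with $m,r\ge2$, and for any fixed $\Lambda$, fewer than $\min\{n,m+r\}$ entries cannot reach every $\delta>0$. In \S\ref{sec:price} we treat delocalized bases and schemes that handle all quadratic $h$. There the remaining costs of the construction are also necessary: the positive tolerance, the moving indices, the factor $2$, and a stiffness of order $n/\delta$.

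\section{Preserving Gradient Structure with $m+r$ Entries}\label{sec:upper}

We look for $\widehat h$ in the form $h(\bphi(\bz))$, with a \emph{lifting} $\bphi:\R^r\to\R^n$. Since $\nabla\widehat h=D\bphi^T\nabla h(\bphi)$, three properties are desirable:
\begin{itemize}
\item $D\bphi$ has few nonzero rows, so that few entries of $\nabla h$ are read;
\item $\bU^TD\bphi=\bU^T\bV$, so that forces in $\Ran(\bU)$ are projected correctly;
\item $\bphi(\bz)$ is close to $\bV\bz$, so that the force is evaluated at the right state.
\end{itemize}
The lifting $\PP^T\bV\bz$ of \cite{CBG} has the first two. For linear maps the first and third conflict, but for nonlinear maps they do not: a fine staircase stays close to a diagonal while moving in one coordinate at a time. We take
\begin{equation}\label{phi}
\bphi(\bz)=\PP^T\bV\bz+(\bI-\PP^T)\bpsi(\bz),
\end{equation}
where $\bpsi$ is a staircase approximation of $\bV\bz$. The \deim\ Hamiltonian is the case $\bpsi=\mathbf0$.

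The geometric idea is classical. Pushing a surface onto the skeleton of a fine grid goes back to Federer and Fleming \cite{FF}. Approximating an affine map by maps with constrained, rapidly oscillating gradients is the lamination step of convex integration \cite{Muller}. Our construction is explicit and uses no results from these theories.

\subsection{A staircase lifting}
Fix $\Lambda>2$ and a step $\tau>0$, and let $\lambda=\sqrt{\Lambda-1}>1$. Choose a smooth function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, and $0\le s'\le\lambda$. Constants that depend only on $\Lambda$ and this choice are denoted by $C_\Lambda$.

For each column $b$ we divide $[0,1]$ into $n$ \emph{slots}, one for each index $i$, of lengths
\[
\omega_{ib}=\frac{|V_{ib}|}{\lambda\nu}+\frac1n\Big(1-\frac{\|\bv_b\|_1}{\lambda\nu}\Big).
\]
These sum to one over $i$, and
\begin{equation}\label{slots}
|V_{ib}|\le\lambda\nu\,\omega_{ib},\qquad \frac{1-1/\lambda}{n}\le\omega_{ib}\le\frac2\nu .
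\end{equation}
We order the slots by the Steinitz lemma in the form proved in \cite{GS}: in an $m$-dimensional normed space, vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $m$. Put
\[
\bg_{ib}=V_{ib}\PP^T\be_i-\omega_{ib}\PP^T\bv_b,\qquad i=1,\dots,n .
\]
These vectors are supported on $\wp$ and sum to zero. Since $\|\PP^T\bx\|_1\le\gamma\|\bx\|_1$, they satisfy $\|\bg_{ib}\|_1\le3\gamma$. Hence there is an order $\prec_b$ of the indices with
\begin{equation}\label{steinitz}
\Big\|\sum_{l\prec_bi}\bg_{lb}\Big\|_1\le3m\gamma\qquad\mbox{for all }i .
\end{equation}
Slot $i$ begins at $t_{ib}=\sum_{l\prec_bi}\omega_{lb}$. For $j\in\mathbb Z$ and $j\le t/\tau\le j+1$, define
\[
\sigma_{ib}(t)=\tau\Big[j+s\Big(\frac{t/\tau-j-t_{ib}}{\omega_{ib}}\Big)\Big],
\qquad\mbox{and set}\qquad
\psi_i(\bz)=\sum_{b=1}^rV_{ib}\,\sigma_{ib}(z_b).
\]
Each $\sigma_{ib}$ is smooth. In every period it rises by $\tau$ during its own slot and is otherwise constant.

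\begin{lemma}\label{lem:stair}
The vector $\partial_b\bpsi(\bz)$ depends only on $z_b$ and has at most one nonzero entry. For all $\bz\in\R^r$,
\[
\|\partial_b\bpsi\|_1\le(\Lambda-1)\nu,\qquad
\|\partial_b^2\bpsi\|_1\le C_\Lambda\frac{\nu n}{\tau},\qquad
\|\bphi(\bz)-\bV\bz\|\le7mr\gamma\tau .
\]
\end{lemma}

\begin{proof}
Write $z_b/\tau=j+t_{ib}+\theta\omega_{ib}$ with $j\in\mathbb Z$ and $0\le\theta<1$. This determines the \emph{active index} $i=i_b$. Then
\[
\partial_b\bpsi=\frac{V_{ib}\,s'(\theta)}{\omega_{ib}}\,\be_i,\qquad
\partial_b^2\bpsi=\frac{V_{ib}\,s''(\theta)}{\tau\omega_{ib}^2}\,\be_i,
\]
and the first two bounds follow from (\ref{slots}).

For the third, note that $\bphi-\bV\bz=(\bI-\PP^T)(\bpsi-\bV\bz)$. Since $|\sigma_{lb}(t)-t|\le\tau$, we have $\|\bpsi-\bV\bz\|\le r\tau$. The contribution of column $b$ to $\PP^T(\bpsi-\bV\bz)$ is
\begin{equation}\label{prefix}
\sum_l\big(\sigma_{lb}(z_b)-z_b\big)V_{lb}\PP^T\be_l
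=\tau\Big[\sum_{l\prec_bi}\bg_{lb}+s(\theta)V_{ib}\PP^T\be_i-\theta\omega_{ib}\PP^T\bv_b\Big].
\end{equation}
By (\ref{slots}) and (\ref{steinitz}), its norm is at most $3(m+1)\gamma\tau$. Therefore
$\|\bphi-\bV\bz\|\le r\tau+3r(m+1)\gamma\tau\le7mr\gamma\tau$.
\end{proof}

\subsection{The staircase Hamiltonian}
Let $\widehat h(\bz)=h(\bphi(\bz))$ and $\bff=\nabla h(\bphi(\bz))$. The chain rule gives
\begin{equation}\label{grad}
\partial_b\widehat h(\bz)=\bv_b^T\PP\bff+V_{ib}\,\sigma_{ib}'(z_b)\,\big[(\bI-\PP)\bff\big]_i,\qquad i=i_b .
\end{equation}
Thus each component of the gradient is the usual \deim\ expression, corrected by a single entry of the \deim\ residual.

\begin{theorem}\label{thm:upper}
Let $\Lambda>2$, $\delta>0$ and $\tau=\delta/(21mr\gamma^2\Lambda)$. On the space of all smooth $h$ with Lipschitz gradient, $h\mapsto h\circ\bphi$ is a linear scheme that uses $m+r$ entries and satisfies {\rm(\ref{acc})} at every $\bz\in\R^r$. Its stiffness is at most $C_\Lambda\gamma^2mr\,n/\delta$. Moreover $\|\bphi(\bz)-\bV\bz\|\le\delta$, and
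\begin{equation}\label{energy}
|\widehat h(\bz)-h(\bV\bz)|\le n\delta\big(\|\nabla h(\bV\bz)\|+\delta L[h]\big).
\end{equation}
\end{theorem}

\begin{proof}
Formula (\ref{grad}) involves only the entries of $\bff$ in $\wp\cup\{i_1,\dots,i_r\}$. By (\ref{phi}) and Lemma \ref{lem:stair},
\[
\partial_b\bphi-\bv_b=(\bI-\PP^T)(\partial_b\bpsi-\bv_b),\qquad \|\partial_b\bpsi-\bv_b\|_1\le\Lambda\nu .
\]
In particular $\|\partial_b\bphi\|_1\le\nu+(1+\gamma)\Lambda\nu\le3\gamma\Lambda\nu$. With $\bff_0=\nabla h(\bV\bz)$ we obtain
\begin{align*}
|\partial_b\widehat h(\bz)-\bv_b^T\bff_0|
&=\big|(\partial_b\bpsi-\bv_b)^T(\bI-\PP)\bff_0+\partial_b\bphi^T(\bff-\bff_0)\big|\\
&\le\Lambda\nu\|(\bI-\PP)\bff_0\|+3\gamma\Lambda\nu\cdot L[h]\cdot7mr\gamma\tau ,
\end{align*}
which is (\ref{acc}). If $h(\bx)=\bc^T\bx$, then $\partial_b\widehat h=\bv_b^T\PP\bc+\partial_b\bpsi^T(\bI-\PP)\bc$ depends only on $z_b$, and the bound on $\partial_b^2\bpsi$ gives the stiffness. Finally $7mr\gamma\tau\le\delta$, and (\ref{energy}) follows from the mean value theorem.
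\end{proof}

The proof uses the Lipschitz constant of $\nabla h$ only within distance $\delta$ of $\bV\bz$. With $L[h]$ read in this local sense, (\ref{acc}) and (\ref{energy}) also cover the exponential Hamiltonians of \cite{CBG}. Observe that the energy error (\ref{energy}) tends to zero with $\delta$ however poorly $\bU$ is chosen.

Algorithm \ref{alg} collects the steps. Its tables have size $O(nmr)$. Suppose, as is usual for \deim, that each entry of $\nabla h$ is computed from $O(1)$ coordinates in $O(1)$ operations. Then one evaluation of $\nabla\widehat h$ takes $O(r(m+r+\log n))$ operations.

\begin{algorithm}[ht]
\caption{: Evaluating the gradient of the staircase Hamiltonian}\label{alg}
\begin{algorithmic}[1]
\STATE (Offline) Store the nonzero columns of $\PP$ and $\bV^T\PP$, the slots, and the partial sums in (\ref{steinitz}).
\STATE Given $\bz$, find the active indices $i_1,\dots,i_r$ by bisection.
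\STATE Form the $m$ entries of $\PP^T(\bpsi-\bV\bz)$ in $\wp$ from (\ref{prefix}).
\STATE Evaluate the entries $\wp\cup\{i_1,\dots,i_r\}$ of $\nabla h$ at $\bphi=\bpsi-\PP^T(\bpsi-\bV\bz)$, forming only the coordinates of $\bphi$ on which they depend.
\STATE Return $\nabla\widehat h(\bz)$ from (\ref{grad}).
\end{algorithmic}
\end{algorithm}

\subsection{An \emph{a priori} error bound for states and outputs}
Replace $H_r$ in (\ref{rom}) by
\[
\widehat H_r(\bz)=\tfrac12\bz^T\bV^T\bQ\bV\bz+h(\bphi(\bz)),
\]
with $\bphi$ as in Theorem \ref{thm:upper}. Denote the resulting state and output by $\widehat\bz$ and $\widehat\by_r$. The next result is the counterpart of the bound in \cite[\S3.5]{CBG}. The error of the symmetrized approximation, which is assumed small there, is replaced by the ordinary \deim\ residual along the trajectory of (\ref{rom}).

\begin{theorem}\label{thm:traj}
Let $h$ be smooth with $L=L[h]<\infty$, let $\bu$ be continuous, and let $\widehat\bz(0)=\bz(0)$. Put
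\begin{gather*}
\alpha=\|\bV^T\bQ\bV\|+\nu rL\big(1+\Lambda(1+\gamma)\big),\qquad\beta=\|\bJ_r-\bR_r\|,\\
\varepsilon(t)=\nu\big(\Lambda\|(\bI-\PP)\nabla h(\bV\bz(t))\|+\delta L\big).
\end{gather*}
Then for all $t\ge0$,
\begin{align*}
\|\widehat\bz(t)-\bz(t)\|&\le\beta\int_0^te^{\alpha\beta(t-t')}\varepsilon(t')\,dt',\\
\|\widehat\by_r(t)-\by_r(t)\|&\le\|\bB_r^T\|\big(\varepsilon(t)+\alpha\|\widehat\bz(t)-\bz(t)\|\big).
\end{align*}
If in addition $H(\bx)\ge c_0\|\bx\|-c_1$ for all $\bx$, and $n\|\bQ\|\delta<c_0$, then $\widehat H_r$ is bounded below and radially unbounded. In particular, the model is passive.
\end{theorem}

\begin{proof}
By (\ref{acc}), the smooth field $\nabla\widehat H_r$ grows at most linearly, so $\widehat\bz$ exists for all $t\ge0$. Since $\|\bV\|\le r$, the maps $\nabla H_r$ and $\bz\mapsto(\bI-\PP)\nabla h(\bV\bz)$ have Lipschitz constants at most $\|\bV^T\bQ\bV\|+\nu rL$ and $(1+\gamma)rL$. Applying (\ref{acc}) at $\widehat\bz$ gives
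\[
\|\nabla\widehat H_r(\widehat\bz)-\nabla H_r(\bz)\|\le\varepsilon(t)+\alpha\|\widehat\bz-\bz\| .
\]
This yields the output bound, and Gronwall's inequality yields the state bound. Convexity of $\frac12\bx^T\bQ\bx$ gives
\[
\widehat H_r(\bz)\ge H(\bphi)+(\bQ\bphi)^T(\bV\bz-\bphi)\ge(c_0-n\|\bQ\|\delta)\|\bphi\|-c_1 .
\]
The last assertion follows because $\|\bphi\|\ge\|\bV\bz\|-\delta$ and $\bV$ has full rank.
\end{proof}

The rate $\alpha\beta$ is independent of $\delta$, although the stiffness is not.

\section{Lower bounds for gradient-preserving schemes}

We now consider arbitrary schemes, which need not arise from a lifting. They will be tested on the functions
\[
h(\bx)=\bc^T\bx+\tfrac12\bx^T\bM\bx,\qquad\bc\in\R^n,\quad\bM=\bM^T,
\]
for which $L[h]=\|\bM\|$. Let $\mathcal H_{\rm quad}$ be the space of all such functions, and let $\mathcal H_{\rm sep}$ be the subspace in which $\bM$ is diagonal. Lower bounds on these spaces apply to every larger space. Only arbitrarily small $h$ enter the proofs, so the Hamiltonians $H$ involved are strongly convex.

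\subsection{Linearizing a scheme}
Every accurate scheme determines a map $\bX$ that plays the part of a lifting. Write $\|\bx\|_*=\sum_{i\notin\wp}|x_i|$.

\begin{lemma}\label{lem:lin}
Let $\mathcal H$ be $\mathcal H_{\rm sep}$ or $\mathcal H_{\rm quad}$, and consider a $(\Lambda,\delta)$-accurate scheme on $\mathcal H$ that uses $k$ entries. There is a smooth map $\bX:D\to\R^n$ whose Jacobian $\bA=[\ba_1,\dots,\ba_r]$ has the following properties.

{\rm(a)} Row $i$ of $\bA(\bz)$ vanishes unless entry $i$ is read at $\bz$ when $h=0$. In particular, at most $k$ rows are nonzero.

{\rm(b)} $\bU^T\bA(\bz)=\bU^T\bV$ and $\|\ba_b(\bz)-\bv_b\|_*\le\Lambda\nu$.

{\rm(c)} If the stiffness is at most $\kappa$, then $\|\ba_b(\bz)-\ba_b(\bz')\|_*\le\kappa\nu\|\bz-\bz'\|$.

{\rm(d)} Let bars denote averages over a rectangle in $D$ with sides $\ell,\ell'$ parallel to two distinct axes $b,b'$. If $\bM$ is symmetric and $\frac12\bx^T\bM\bx\in\mathcal H$, then
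\[
|\bar\ba_{b'}^T\bM\bv_b-\bar\ba_b^T\bM\bv_{b'}|\le2\nu\delta\|\bM\|\Big(\frac1\ell+\frac1{\ell'}\Big).
\]
\end{lemma}

\begin{proof}
Define $\mathcal Th=\frac{d}{dt}\widehat{th}\,\big|_{t=0}$. By joint smoothness, $\mathcal T$ is linear and $\mathcal Th$ is smooth. Taking $h=0$ in (\ref{acc}) shows that $\nabla\widehat0=\mathbf0$, so
\[
\nabla\mathcal Th=\lim_{t\downarrow0}t^{-1}\nabla\widehat{th}.
\]
The bounds in Definition \ref{def}(ii) and (iii) are homogeneous in $h$, and therefore pass to $\mathcal T$. Let $X_i$ be the image under $\mathcal T$ of the coordinate function $x_i$. Then $\nabla\mathcal T(\bc^T\bx)=\bA^T\bc$.

If entry $i$ is not read at $\bz$ for $h=0$, the procedure receives the same answers for $h=tx_i$ as for $h=0$. It returns zero for every $t$, which proves (a).

For linear $h$, (\ref{acc}) reads $\|(\bA-\bV)^T\bc\|\le\Lambda\nu\|(\bI-\PP)\bc\|$. Taking $\bc\in\Ran(\bU)$ gives the identity in (b). If $\bc$ vanishes on $\wp$, then $\PP\bc=\mathbf0$. Maximizing over such $\bc$ with $\|\bc\|\le1$ gives the inequality in (b), and (c) follows in the same way.

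For (d), let $Y=\mathcal T(\frac12\bx^T\bM\bx)$ and $\bg(\bz)=\bA(\bz)^T\bM\bV\bz$. For fixed $\bz$, apply (\ref{acc}) to $\frac12\bx^T\bM\bx-(\bM\bV\bz)^T\bx$, whose gradient vanishes at $\bV\bz$. This gives
\[
\|\nabla Y(\bz)-\bg(\bz)\|\le\nu\delta\|\bM\| .
\]
The circulation of $\bg$ around the rectangle is therefore at most $2(\ell+\ell')\nu\delta\|\bM\|$ in modulus. Since $\partial_b\ba_{b'}=\partial_{b'}\ba_b$, we have
\[
\partial_bg_{b'}-\partial_{b'}g_b=\ba_{b'}^T\bM\bv_b-\ba_b^T\bM\bv_{b'},
\]
and Green's theorem completes the proof.
\end{proof}

\subsection{The number of entries}\label{sec:count}
In this subsection let $m,r\ge2$ and $p=\min\{r,n-m\}$. We call $(\bU,\bV)$ \emph{generic} if the following conditions hold.
\begin{itemize}
\item[(G1)] Every square submatrix of $\bV$ is invertible.
\item[(G2)] Every solution $\ba$ of $\bU^T\ba=\bU^T\bv_1$ has at least $m$ nonzero entries.
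\item[(G3)] Every solution $\bw$ of (\ref{cubature}) has at least $m+p$ nonzero entries.
\end{itemize}
These conditions are unaffected by the scaling of $\bV$.

\begin{lemma}\label{lem:generic}
All pairs outside a proper algebraic subset of $\R^{n\times m}\times\R^{n\times r}$ are generic.
\end{lemma}

\begin{proof}
This is clear for (G1). For (G3), note that $m+p\le\min\{n,mr\}$, because $m,r\ge2$. Fix a set $S$ of $m+p-1$ indices. No solution of (\ref{cubature}) is supported in $S$ if the matrices $\bU^T\be_i\be_i^T\bV$, $i\in S$, together with $\bU^T\bV$, are linearly independent. Their Gram determinant is a polynomial in $(\bU,\bV)$. To see that it is not identically zero, pick $j\notin S$. Choose the rows of $\bU$ and $\bV$ in $S\cup\{j\}$ so that the corresponding $\bU^T\be_i\be_i^T\bV$ are distinct matrix units, and set the other rows to zero. There are finitely many $S$, so the claim follows for (G3). The same argument, with $\bv_1$ in place of $\bV$ and $|S|=m-1$, gives (G2).
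\end{proof}

The reason for the lower bound is as follows. At least $m$ coordinates of $\bX$ are moving at every state, and the others cannot all stay at rest for long. The set of moving coordinates must therefore change, and by continuity it grows where it changes. In $r$ dimensions, $r$ such changes must meet at some point.

The next lemma makes the last step precise, using the method of successive separation from dimension theory \cite[Ch.~IV]{HW}. We need three classical facts.
\begin{itemize}
\item The critical values of a smooth real-valued function form a null set \cite{Sard}.
\item If no connected component of a compact metric space meets both of two closed subsets, then the space splits into two disjoint compact sets, one containing each subset \cite[Thm.~5.2]{Nadler}.
\item If $f_1,\dots,f_p$ are continuous on a $p$-dimensional box, and each $f_j$ is negative on one face normal to the $j$th axis and positive on the other, then they have a common zero. This is the Poincar\'e--Miranda theorem \cite{Kulpa}.
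\end{itemize}

\begin{lemma}\label{lem:top}
Let $\bX$ be a smooth map into $\R^n$, defined near the box $\Omega=\prod_{j=1}^p[0,\ell_j]$. Let sets $S(\bz)\subset\{1,\dots,n\}$ be given for $\bz\in\Omega$. Suppose that each set $\{\bz:i\in S(\bz)\}$ is open in $\Omega$, that $\nabla X_i(\bz)=\mathbf0$ for $i\notin S(\bz)$, and that
\[
m\le|S(\bz)|<m+p\qquad\mbox{on }\Omega .
\]
Then there are $j\le p$, a set $S_0$ of $m+j-1$ indices, and points $\bz,\bz'\in\Omega$ such that $z'_j-z_j=\ell_j$ and $X_i(\bz')=X_i(\bz)$ for all $i\notin S_0$.
\end{lemma}

\begin{proof}
Suppose not. Let $F_j^0$ and $F_j^1$ be the faces $z_j=0$ and $z_j=\ell_j$. We construct continuous functions $f_1,\dots,f_p$, with $f_j<0$ on $F_j^0$ and $f_j>0$ on $F_j^1$, such that
\[
|S(\bz)|\ge m+j\quad\mbox{on}\quad Z_j=\{\bz\in\Omega:f_1(\bz)=\dots=f_j(\bz)=0\}.
\]
This inequality holds on $Z_0=\Omega$. Given $Z_{j-1}$, consider the sets
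\[
K(S_0)=\{\bz\in Z_{j-1}:S(\bz)\subset S_0\},\qquad|S_0|=m+j-1 .
\]
They are compact. They are also pairwise disjoint, since $S(\bz)=S_0$ on $K(S_0)$. Each connected component of their union $K$ thus lies in a single $K(S_0)$. For $i\notin S_0$, the image of that component under $X_i$ is an interval of critical values, and hence a point. By our supposition, the component cannot meet both $F_j^0$ and $F_j^1$.

It follows that $K$ splits into disjoint compact sets $K^0\supset K\cap F_j^0$ and $K^1\supset K\cap F_j^1$. Define
\[
f_j(\bz)={\rm dist}(\bz,K^0\cup F_j^0)-{\rm dist}(\bz,K^1\cup F_j^1).
\]
This function has the required signs and has no zero on $K$. So $Z_j\subset Z_{j-1}\setminus K$, and $|S|\ge m+j$ there.

By the Poincar\'e--Miranda theorem, $Z_p$ is nonempty. This contradicts $|S|<m+p$.
\end{proof}

\begin{theorem}\label{thm:count}
Let $m,r\ge2$ and let $(\bU,\bV)$ be generic. For every $\Lambda\ge1$ there is a $\delta_0>0$, depending only on $\bU$, $\bV$, $\wp$ and $\Lambda$, such that no $(\Lambda,\delta_0)$-accurate scheme on $\mathcal H_{\rm sep}$ uses fewer than $\min\{n,m+r\}$ entries.
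\end{theorem}

\begin{proof}
Suppose that there are $(\Lambda,\delta_q)$-accurate schemes, with $\delta_q\to0$, that use fewer than $m+p$ entries. Let $\bX^q$ and $\bA^q$ be given by Lemma \ref{lem:lin}, normalized by $\bX^q(\mathbf0)=\mathbf0$.

\emph{Step 1: the limit.} By Lemma \ref{lem:lin}(b), the rows of $\bA^q$ outside $\wp$ are uniformly bounded. So are the rows in $\wp$, because $\bU^T\bA^q=\bU^T\bV$ and $\bE^T\bU$ is invertible. Along a subsequence, $\bX^q$ converges uniformly to a Lipschitz map $\bX^\infty$, and $\bA^q$ converges weak-$*$ in $L^\infty$ to $\bA^\infty=D\bX^\infty$. Hence $\bU^T\bA^\infty=\bU^T\bV$ almost everywhere.

Apply Lemma \ref{lem:lin}(d) with $\bM=\be_i\be_i^T$, integrate over the other $r-2$ variables, and let $q\to\infty$. We find that
\[
V_{ib}A^\infty_{ib'}-V_{ib'}A^\infty_{ib}
\]
has integral zero over every axis-parallel box in $D$, so it vanishes almost everywhere. Each row of $\bA^\infty$ is therefore a multiple of the corresponding row of $\bV$, which is nonzero by (G1). By Rademacher's theorem there is an interior point $\bz_0$ of $D$ at which $\bX^\infty$ is differentiable, with derivative
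\[
\bG=\Diag(\bw)\bV,\qquad\bU^T\bG=\bU^T\bV .
\]
By (G3), $\bw$ has at least $m+p$ nonzero entries.

\emph{Step 2: a box with graded sides.} By (G1), every square submatrix of $\bG$ taken from rows with $w_i\ne0$ is invertible. Let $C$ bound the norms of all these inverses. Put
\[
\rho=\min\Big\{1,\frac1{4C\|\bG\|}\Big\},\qquad\ell_j=\eta\rho^{p-j},\qquad
\Omega=\bz_0+\prod_{j=1}^p[0,\ell_j]\times\{0\}^{r-p}.
\]
The ratio $\ell_1/\eta$ does not depend on $\eta$. We may therefore choose $\eta>0$ small, and then $q$ large, so that $\Omega$ lies in the interior of $D$ and
\begin{equation}\label{affine}
\|\bX^q(\bz')-\bX^q(\bz)-\bG(\bz'-\bz)\|\le\frac{\ell_1}{4C}\qquad\mbox{for all }\bz,\bz'\in\Omega .
\end{equation}

\emph{Step 3: the contradiction.} Let $S(\bz)$ be the set of nonzero rows of $\bA^q(\bz)$. Lemma \ref{lem:lin}(a), (b) and (G2) give $m\le|S(\bz)|<m+p$. Lemma \ref{lem:top}, applied to the restriction of $\bX^q$ to $\Omega$, provides $j$, $S_0$, $\bz$ and $\bz'$. The vector $\bd=\bz'-\bz$ satisfies
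\[
d_j=\ell_j,\qquad|d_b|\le\rho\ell_j\quad(b<j),\qquad d_b=0\quad(b>p).
\]
At least $(m+p)-(m+j-1)=p-j+1$ indices $i\notin S_0$ have $w_i\neq0$. Let $\bG_0$ be the square submatrix of $\bG$ formed from $p-j+1$ of these rows and the columns $j,\dots,p$. In these rows $\bX^q(\bz')$ and $\bX^q(\bz)$ agree, so (\ref{affine}) gives
\[
\|\bG_0(d_j,\dots,d_p)^T\|\le\frac{\ell_1}{4C}+\|\bG\|\rho\ell_j\le\frac{\ell_j}{2C}.
\]
Since $\|\bG_0^{-1}\|\le C$, we obtain $\ell_j=d_j\le\ell_j/2$, which is impossible.
\end{proof}

For generic bases with $m,r\ge2$ and any fixed $\Lambda>2$, Theorems \ref{thm:upper} and \ref{thm:count} show that \emph{the least number of entries with which every tolerance can be reached is exactly $\min\{n,m+r\}$.} The answer is the same for separable quadratics as for all smooth Hamiltonians with Lipschitz gradient. The assumption $r\ge2$ is needed: for $r=1$ every vector field is a gradient, and \deim\ itself defines a scheme.

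\subsection{Moving indices, the error constant, and stiffness}\label{sec:price}
Let $r\ge2$, and order the columns of $\bV$ so that $\|\bv_1\|_1=\nu$. We say that the bases are \emph{$\mu$-delocalized} if there are $\bzeta_1,\bzeta_2\in\Ran(\bU)$ with
\[
[\bzeta_1,\bzeta_2]^T[\bv_1,\bv_2]=\bI,\qquad\|\bzeta_1\|,\|\bzeta_2\|\le\mu/n .
\]
This holds for some $\mu$ whenever $\bU^T\bv_1$ and $\bU^T\bv_2$ are independent. From $\bzeta_1^T\bv_1=1$ we get $\nu\ge n/\mu$, and hence $\mu\ge1$. Genericity is not assumed in this subsection.

\begin{theorem}\label{thm:price}
Let the bases be $\mu$-delocalized, and consider a $(\Lambda,\delta)$-accurate scheme on $\mathcal H_{\rm quad}$ that uses $k\ge1$ entries.

{\rm(a)} If the entries read at all states belong to one set of $K$ indices, then
\[
\delta\ge\frac1{24\mu^2}\Big(1-\frac{\mu K}{n}\Big).
\]

{\rm(b)} If $\delta=0$, then $k$ is at least the number of nonzero entries of $\bv_1$.

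{\rm(c)} $\Lambda\ge2-2\mu(m+k)/n-24\mu^2\delta$.

{\rm(d)} If $m,k\le n/(4\mu)$, $0<\delta\le1/(1536\mu^2\Lambda)$, and the stiffness is at most $\kappa$, then
\[
\kappa\ge\frac{1}{12288\,\mu^3\Lambda}\cdot\frac{n}{k\delta}.
\]
\end{theorem}

\begin{proof}
Let $\bX$ and $\bA$ be as in Lemma \ref{lem:lin}. We first show that, on every rectangle in $D$ with sides $\ell,\ell'$ parallel to the first two axes,
\begin{equation}\label{rigid}
\|\bar\ba_1-\bv_1\|_1\le12\mu^2\nu\delta\Big(\frac1\ell+\frac1{\ell'}\Big).
\end{equation}
Given $\bc$ with $\|\bc\|\le1$, put
\[
\bc'=\bc-(\bv_1^T\bc)\bzeta_1-(\bv_2^T\bc)\bzeta_2,\qquad\bM=\bc'\bzeta_2^T+\bzeta_2(\bc')^T .
\]
Then $\|\bc'\|\le3\mu$ and $\|\bM\|\le6\mu^2$. The vector $\bc'$ is orthogonal to $\bv_1$ and $\bv_2$, so $\bM\bv_1=\mathbf0$ and $\bM\bv_2=\bc'$. Since $\bar\ba_1-\bv_1$ is orthogonal to $\Ran(\bU)$,
\[
\bar\ba_1^T\bM\bv_2-\bar\ba_2^T\bM\bv_1=(\bar\ba_1-\bv_1)^T\bc'=(\bar\ba_1-\bv_1)^T\bc .
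\]
Lemma \ref{lem:lin}(d) and maximization over $\bc$ give (\ref{rigid}).

(a) Take a unit square. The vector $\bar\ba_1$ has at most $K$ nonzero entries, so $\nu-K\le\|\bar\ba_1-\bv_1\|_1\le24\mu^2\nu\delta$. Divide by $\nu\ge n/\mu$.

(b) Shrinking the rectangles in (\ref{rigid}) gives $\ba_1(\bz)=\bv_1$ for every $\bz$.

(c) Since $\ba_1(\bz)$ has at most $k$ nonzero entries and $|V_{i1}|\le1$,
\[
\Lambda\nu\ge\|\ba_1(\bz)-\bv_1\|_*\ge\|\ba_1(\bz)\|_*+\|\bv_1\|_*-2k .
\]
Average this over a unit square. The average of $\|\ba_1\|_*$ is at least $\|\bar\ba_1\|_*\ge\|\bv_1\|_*-24\mu^2\nu\delta$. Since $\|\bv_1\|_*\ge\nu-m$, division by $\nu$ gives the claim.

(d) Put $\ell'=192\mu^2\delta$ and $\ell=8\Lambda\ell'\le1$. Take the rectangle $[0,\ell]\times[0,\ell']$, with the other variables equal to zero. By (\ref{rigid}), $\|\bar\ba_1-\bv_1\|_1\le\nu/8$. Let $\widetilde\ba$ be the average of $\ba_1$ over the edge $z_2=0$, and let $\bd(\bz)=\bX(\bz)-\bV\bz$. Then
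\[
\ell(\widetilde\ba-\bv_1)=\bd(\ell,0)-\bd(0,0),\qquad
\ell(\bar\ba_1-\bv_1)=\frac1{\ell'}\int_0^{\ell'}\big(\bd(\ell,t)-\bd(0,t)\big)\,dt .
\]
Because $\|\partial_2\bd\|_*\le\Lambda\nu$, these two vectors differ by at most $\Lambda\nu\ell'=\nu\ell/8$ in $\|\cdot\|_*$. Hence $\|\widetilde\ba-\bv_1\|_*\le\nu/4$.

Cut the edge into $N=\lfloor\nu/(4k)\rfloor$ equal pieces. Since $k\le\nu/4$, we have $N\ge\nu/(8k)$. Let $S$ be the set of indices outside $\wp$ at which $\ba_1$ vanishes at all $N$ midpoints. The mean distance to the nearest midpoint is $\ell/(4N)$, so Lemma \ref{lem:lin}(a) and (c) give
\[
\sum_{i\in S}|V_{i1}|\ge\nu-m-Nk\ge\frac\nu2,\qquad
\sum_{i\in S}|\widetilde a_i|\le\frac{\kappa\nu\ell}{4N}.
\]
Thus $\nu/2\le\nu/4+\kappa\nu\ell/(4N)$, and so $\kappa\ge N/\ell\ge n/(8\mu k\ell)$. Substituting $\ell=1536\mu^2\Lambda\delta$ completes the proof.
\end{proof}

Part (a) applies with $K=m$ to the \deim\ Hamiltonian of \cite{CBG}. It also applies to every modification, within Definition \ref{def}, that keeps the indices fixed. In this sense the need for a stronger hypothesis, suggested in \cite{CBG}, is real for fixed indices, and Theorem \ref{thm:upper} removes it by letting $r$ indices move.

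Unlike Theorem \ref{thm:count}, Theorem \ref{thm:price} needs Hamiltonians that couple different coordinates. For separable $h$, any solution of (\ref{cubature}) gives a scheme with fixed indices and $\delta=\kappa=0$, for some $\Lambda$, and there is always a solution with at most $mr$ nonzero weights.

\subsection{An illustrative example}
Let $n\ge48$ be a multiple of $4$. Let $\bU=\bV$ have rows $(\cos(2\pi i/n),\sin(2\pi i/n))$, and take $\wp=\{n/4,n\}$. Then $\gamma\le\sqrt2$, and the vectors $\bzeta_b=2\bv_b/n$ show that the bases are $2$-delocalized. By Lemma \ref{lem:generic}, a small perturbation, followed by rescaling and reordering, gives generic, $3$-delocalized bases with $\gamma\le2$.

For these bases \deim\ reads two entries. Now consider gradient-preserving schemes on $\mathcal H_{\rm quad}$ with $\Lambda=3$.
\begin{itemize}
\item Tolerance zero requires all $n$ entries.
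\item A fixed set of at most $n/6$ indices forces $\delta\ge1/432$.
\item Four entries at each state reach every positive tolerance, and three do not.
\item With four entries and small $\delta$, the least possible stiffness lies between two absolute constant multiples of $n/\delta$.
\end{itemize}

\section{Conclusions}
A nonlinear lifting gives the \deim\ Hamiltonian the pointwise error bound of ordinary \deim, up to any factor above $2$ and any positive tolerance, at the cost of $r$ further entries of the force. For generic bases with $m,r\ge2$ and $n\ge m+r$, no smooth deterministic scheme achieves this with fewer entries. For general Hamiltonians and delocalized bases, the full dimension $n$ leaves the sample count only to return as a stiffness of order $n/\delta$ times the \deim\ residual.

Our counts concern a single evaluation of the vector field. We have run no simulations, and the added stiffness may restrict the time step, so we make no claim about total simulation time. The lower bounds concern guarantees that hold uniformly over a space of Hamiltonians with the bases fixed. They do not cover surrogates fitted offline to one Hamiltonian, or methods that secure passivity by changing $\bJ_r$ and $\bR_r$. Finally, Theorem \ref{thm:count} gives no explicit $\delta_0$, and it relies on smoothness through Sard's theorem. We do not know whether reduced Hamiltonians that are only continuously differentiable can use fewer entries.

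\end{document}
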